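\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\MD}{\widehat{\mathcal{M}}_D}
\newcommand{\Sh}{\widehat{S}_2}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of Greif's Eigenvalue Theorem for Double Saddle-Point Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Greif determined the eigenvalues of a symmetric double saddle-point matrix whose second and third diagonal blocks are zero, under a positive definite block-diagonal preconditioner in which only the nested Schur complement is approximated. We prove his theorem by evaluating one determinant. The proof gives all the eigenvalues and their algebraic multiplicities at once, with no case analysis of the eigenvectors. It needs neither symmetry nor definiteness: it is enough that the leading block, the two Schur complements and the approximation be nonsingular. We also give a short derivation of the spectrum for the BFBt approximation when the leading block is symmetric positive definite.

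\medskip
\noindent{\em Keywords:} double saddle-point system; block-diagonal preconditioner; characteristic polynomial; Schur complement; BFBt
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $A\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{m\times n}$, $C\in\mathbb{R}^{p\times m}$ and $D\in\mathbb{R}^{m\times m}$, and form the double saddle-point matrix
\[
\K=\begin{bmatrix} A & B^T & 0\\ B & -D & C^T\\ 0 & C & 0\end{bmatrix}.
\]
As in \cite{Greif}, our standing assumption is that $A$ and the Schur complements
\[
S_1=D+BA^{-1}B^T,\qquad S_2=CS_1^{-1}C^T
\]
are nonsingular. This forces $\rank(C)=p\le m$, and when $D=0$ it also forces $\rank(B)=m\le n$. Given a nonsingular approximation $\Sh$ of $S_2$, we precondition $\K$ by
\[
\MD=\begin{bmatrix} A & 0 & 0\\ 0 & S_1 & 0\\ 0 & 0 & \Sh\end{bmatrix}.
\]

For $D=0$ and $\Sh=S_2$ the spectrum is well understood. Extending results on classical saddle-point systems \cite{Kuz,MGW}, Sogn and Zulehner \cite[Theorem~2.3]{SZ} treat the symmetric case, with any number of blocks, by eliminating the components of an eigenvector one after another. Cai, Ju and Li \cite[Theorem~2.2]{CJL} dispense with symmetry and verify an annihilating polynomial of degree six by block multiplication. Bradley and Greif \cite[Theorem~3]{BG} allow a nonzero trailing block in a symmetric $\K$. They attach a cubic to each eigenvalue of a $p\times p$ matrix and obtain multiplicities by counting eigenvectors. Eigenvalue bounds for inexact block-diagonal preconditioners appear in \cite{BMPP,BG}, and an inexact final Schur complement is analyzed for a different preconditioner in \cite[Theorem~2]{PP}.

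Our subject is the theorem of Greif \cite[Theorem~2.1]{Greif}. For $D=0$ and symmetric positive definite $A$ and $\Sh$, it expresses the whole spectrum of $\MD^{-1}\K$ through that of $\Sh^{-1}S_2$. Its proof sorts the eigenvectors $(x,y,z)$ into three families, according to whether $x\in\ker(B)$ and whether $y\in\ker(C)$, rules out the other combinations, and counts.

We show that the sorting and counting can be omitted. When $D=0$, the first two block pivots of $\lambda\MD-\K$ are scalar multiples of $A$ and $S_1$, and the third is a linear combination of $\Sh$ and $S_2$. Multiplying their determinants gives the characteristic polynomial in factored form. The pivots themselves are not new. Their scalar factors occur in the eliminations of \cite{BG,Greif,SZ}, and their matrix recurrence, for the exact preconditioner in symmetrized form, is Definition~2 of \cite{BMPP}, where it is combined with Rayleigh quotients to obtain bounds. Our simplification is to take determinants. This can be done at a generic $\lambda$, so the values at which the elimination breaks down no longer have to be treated as separate cases.

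Section~\ref{sec:inexact} contains the theorem and its complete proof. Section~\ref{sec:bfbt} shortens the analysis of the BFBt choice of $\Sh$ in \cite[Section~3.2]{Greif}, and Section~\ref{sec:conc} closes with comments on the scope of the argument.

\section{Eigenvalues of $\MD^{-1}\K$ for an inexact $S_2$}
\label{sec:inexact}

We use the elementary fact that the determinant of a block matrix is the product of the determinants of the pivots in block Gaussian elimination. One step of the elimination is Schur's formula: for a nonsingular $T_{11}$,
\begin{equation}
\det\begin{bmatrix} T_{11} & T_{12}\\ T_{21} & T_{22}\end{bmatrix}
=\det(T_{11})\,\det(T_{22}-T_{21}T_{11}^{-1}T_{12}).
\label{eq:schur}
\end{equation}
Greif's theorem is the case of the following statement in which $A$ and $\Sh$ are symmetric positive definite.

\begin{theorem}
\label{thm:main}
Let $D=0$, and let $A$, $S_1$, $S_2$ and $\Sh$ be nonsingular. Denote by $\mu_1,\dots,\mu_p$ the eigenvalues of $\Sh^{-1}S_2$, repeated according to algebraic multiplicity. Then the characteristic polynomial of $\MD^{-1}\K$ is
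\begin{equation}
(\lambda-1)^{n-m}\,(\lambda^2-\lambda-1)^{m-p}\,
\prod_{i=1}^p\bigl(\lambda^3-\lambda^2-(1+\mu_i)\lambda+\mu_i\bigr).
\label{eq:char}
\end{equation}
Moreover:
\begin{itemize}
\item $\lambda=1$ has algebraic multiplicity exactly $n-m$, and its eigenspace consists of the vectors $(x,0,0)$ with $x\in\ker(B)$.
\item Each of $\lambda=\frac{1\pm\sqrt5}{2}$ has algebraic multiplicity exactly $m-p$, and its eigenspace consists of the vectors $\bigl(\frac{1}{\lambda-1}A^{-1}B^Ty,\,y,\,0\bigr)$ with $y\in\ker(C)$.
\item The other $3p$ eigenvalues are the roots of the $p$ cubics in \eqref{eq:char}, counted with multiplicity.
\end{itemize}
\end{theorem}

\begin{proof}
Write $a=\lambda-1$ and $q=\lambda^2-\lambda-1$, so that the $i$th cubic is $\lambda q-a\mu_i$. For $aq\ne0$, block elimination in
\[
\lambda\MD-\K=\begin{bmatrix} aA & -B^T & 0\\ -B & \lambda S_1 & -C^T\\ 0 & -C & \lambda\Sh\end{bmatrix}
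\]
produces the pivots
\[
aA,\qquad \lambda S_1-\frac1a\,BA^{-1}B^T=\frac qa\,S_1,\qquad \lambda\Sh-\frac aq\,S_2 .
\]
Multiplying their determinants and dividing by $\det\MD=\det A\,\det S_1\,\det\Sh$ gives
\[
\det(\lambda I-\MD^{-1}\K)
=a^n\Bigl(\frac qa\Bigr)^{m}\prod_{i=1}^p\Bigl(\lambda-\frac aq\,\mu_i\Bigr)
=a^{n-m}q^{m-p}\prod_{i=1}^p(\lambda q-a\mu_i).
\]
The two ends are polynomials, so they agree for every $\lambda$, which proves \eqref{eq:char}. The cubic $\lambda q-a\mu_i$ equals $-1$ where $a=0$. Where $q=0$ it equals $-a\mu_i$, which is nonzero because $S_2$ is nonsingular. Hence the multiplicities are exactly as stated.

As for the eigenvectors, $\lambda\MD-\K$ maps
\[
(x,0,0)\mapsto(aAx,\,-Bx,\,0),\qquad
\bigl(\tfrac1aA^{-1}B^Ty,\,y,\,0\bigr)\mapsto\bigl(0,\,\tfrac qaS_1y,\,-Cy\bigr),
\]
so it annihilates the listed vectors at the respective values of $\lambda$. They form spaces whose dimensions, $n-m$ and $m-p$, equal the algebraic multiplicities, so these spaces are the full eigenspaces.
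\end{proof}

\begin{remark}
The remaining eigenvectors come from back substitution. If $S_2z=\mu_i\Sh z$ with $z\neq0$, and $\lambda$ is a root of the $i$th cubic, put $y=\frac aqS_1^{-1}C^Tz$ and $x=\frac1aA^{-1}B^Ty$. Then $\lambda\MD-\K$ maps $(x,y,z)$ to $\bigl(0,0,(\lambda-\frac aq\mu_i)\Sh z\bigr)=0$.
\end{remark}

\begin{remark}
A proof by counting eigenvectors needs two further steps, which are left implicit in \cite{Greif}. One is that every root of every cubic occurs, and as often as claimed. The other is that geometric and algebraic multiplicities agree. Formula \eqref{eq:char} contains the first and does not need the second, which can fail without symmetry. For example, let $A=B=C=I_2$, $D=0$ and $\Sh=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$. Each root of $\lambda^3-\lambda^2-2\lambda+1$ is then a double eigenvalue. At such a root the last pivot is $\lambda(\Sh-I_2)$, which has rank one, so the eigenspace is one-dimensional.
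\end{remark}

\section{The BFBt approximation}
\label{sec:bfbt}

Greif's adaptation of the BFBt method of Elman \cite{Elman} is the choice
\begin{equation}
\Sh^{-1}=X^TS_1X,\qquad X=C^T(CC^T)^{-1}.
\label{eq:bfbt}
\end{equation}
For $\Sh$ to exist we assume that $CS_1C^T$ is nonsingular, as it is whenever $S_1$ is symmetric positive definite.

\subsection{Eigenvalues of $\Sh^{-1}S_2$}

The bounds in the next theorem are from \cite[Section~3.2]{Greif}, which builds on \cite[Theorem~A.1]{Elman}. They are derived there from a singular value decomposition of $C^T$ and the inverse of a partitioned matrix, and the exact count in part (ii) can also be read off from that derivation. Here we only subtract two right inverses of $C$. This is the familiar device used to compare ordinary and generalized least squares in the Gauss--Markov--Aitken theorem \cite{Aitken}. The block $D$ need not vanish.

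\begin{theorem}
\label{thm:bfbt}
Let $S_1$, $S_2$ and $CS_1C^T$ be nonsingular, and define $\Sh$ by \eqref{eq:bfbt}.
\begin{enumerate}
\item[(i)] The kernel of $\Sh^{-1}S_2-I$ has dimension at least $2p-m$.
\item[(ii)] Let $S_1$ be symmetric positive definite, let the columns of $Z$ be a basis of $\ker(C)$, and put $r=\rank(Z^TS_1C^T)\le\min(p,m-p)$. Then $\Sh^{-1}S_2$ has $p-r$ eigenvalues equal to $1$ and $r$ real eigenvalues greater than $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $E=X-S_1^{-1}C^TS_2^{-1}$. Since $CX=I$, we have
\[
CE=0,\qquad \Sh^{-1}S_2-I=X^TS_1E\,S_2 .
\]
The first identity gives $\rank(E)\le m-p$, and the second then gives (i).

In case (ii), $(X-E)^TS_1E=S_2^{-1}CE=0$, so $X^TS_1E=E^TS_1E$. Thus $\Sh^{-1}S_2-I$ is similar to $S_2^{1/2}E^TS_1E\,S_2^{1/2}$, which is symmetric positive semidefinite and has the same rank as $E$. To find this rank, use $CE=0$ to write $E=ZW$. Then $(Z^TS_1Z)W=Z^TS_1E=Z^TS_1C^T(CC^T)^{-1}$ with $Z^TS_1Z$ nonsingular, so $\rank(E)=\rank(W)=r$.
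\end{proof}

\subsection{Eigenvalues of $\MD^{-1}\K$ in the symmetric case}

\begin{corollary}
\label{cor:bfbt}
Under the standing assumption, let $D=0$, let $A$ be symmetric positive definite, and take $\Sh$ and $r$ as in Theorem~\ref{thm:bfbt}. Then the spectrum of $\MD^{-1}\K$ consists of:
\begin{itemize}
\item $1$, with multiplicity $n-m$;
\item $\frac{1\pm\sqrt5}{2}$, each with multiplicity $m-p$;
\item $2\cos\frac{\pi}{7}$, $2\cos\frac{3\pi}{7}$ and $2\cos\frac{5\pi}{7}$, each with multiplicity exactly $p-r$;
\item the $3r$ roots of those cubics in \eqref{eq:char} for which $\mu_i>1$.
\end{itemize}
\end{corollary}

\begin{proof}
Here $S_1$ is symmetric positive definite, so Theorems~\ref{thm:main} and~\ref{thm:bfbt}(ii) both apply. For $\mu_i=1$ the substitution $\lambda=t+t^{-1}$ turns the cubic into $t^{-3}(t^7+1)/(t+1)$, which gives the three cosines. Cubics with different values of $\mu_i$ have no common root, since their difference vanishes only at $\lambda=1$, where both equal $-1$.
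\end{proof}

\begin{remark}
The list in \cite[Section~3.2.2]{Greif} has $\max(2p-m,0)$ and $\min(p,m-p)$ in place of $p-r$ and $r$. Those values are exact when $Z^TS_1C^T$ has full rank. In general they are a lower and an upper bound, in keeping with the qualifier ``at least'' in \cite[Section~3.2.1]{Greif}. For instance, $A=B=I_m$ and $D=0$ give $S_1=I_m$ and $r=0$ for every $C$ of full row rank.
\end{remark}

\section{Concluding remarks}
\label{sec:conc}

The eigenvalues in Greif's theorem, together with their multiplicities, follow from two applications of Schur's formula \eqref{eq:schur}, and symmetry and definiteness play no part. What the proof does use is that the second pivot is a scalar multiple of $S_1$. If $D\neq0$, that pivot becomes $\frac qaS_1+\frac\lambda aD$, and the determinant no longer factors in the same way in general. The same obstacle arises when $A$ or $S_1$ is approximated. Theorem~\ref{thm:main}, like the original theorem, makes no claim about those situations, which include the Stokes--Darcy systems solved in \cite{Greif}.

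\begin{thebibliography}{10}

\bibitem{Aitken}
A.~C. Aitken.
On least squares and linear combination of observations.
{\em Proc. Roy. Soc. Edinburgh}, 55:42--48, 1935.

\bibitem{BMPP}
L.~Bergamaschi, \'A.~Mart\'{\i}nez, J.~W. Pearson, and A.~Potschka.
Eigenvalue bounds for preconditioned symmetric multiple saddle-point matrices.
arXiv:2506.02816, 2025.

\bibitem{BG}
S.~Bradley and C.~Greif.
Eigenvalue bounds for double saddle-point systems.
{\em IMA J. Numer. Anal.}, 43:3564--3592, 2023.
Theorem numbers refer to arXiv:2110.13328.

\bibitem{CJL}
M.~Cai, G.~Ju, and J.~Li.
Schur complement based preconditioners for twofold and block tridiagonal saddle point problems.
arXiv:2108.08332, 2021.

\bibitem{Elman}
H.~C. Elman.
Preconditioning for the steady-state Navier--Stokes equations with low viscosity.
{\em SIAM J. Sci. Comput.}, 20:1299--1316, 1999.

\bibitem{Greif}
C.~Greif.
A BFBt preconditioner for double saddle-point systems.
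arXiv:2601.18520, 2026. Accepted in {\em IMA J. Numer. Anal.}

\bibitem{Kuz}
Yu.~A. Kuznetsov.
Efficient iterative solvers for elliptic finite element problems on nonmatching grids.
{\em Russian J. Numer. Anal. Math. Modelling}, 10:187--211, 1995.

\bibitem{MGW}
M.~F. Murphy, G.~H. Golub, and A.~J. Wathen.
A note on preconditioning for indefinite linear systems.
{\em SIAM J. Sci. Comput.}, 21:1969--1972, 2000.

\bibitem{PP}
J.~W. Pearson and A.~Potschka.
On symmetric positive definite preconditioners for multiple saddle-point systems.
{\em IMA J. Numer. Anal.}, 44, 2024.
Theorem numbers refer to arXiv:2106.12433.

\bibitem{SZ}
J.~Sogn and W.~Zulehner.
Schur complement preconditioners for multiple saddle point problems of block tridiagonal form with application to optimization problems.
{\em IMA J. Numer. Anal.}, 39:1328--1359, 2019.
Theorem numbers refer to arXiv:1708.09245.

\end{thebibliography}

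\end{document}
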